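\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sublogarithmic Degree Guarantees for Weak Type II Pulse Coupled Oscillators\\ on Locally Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Existing guarantees that $n$ delayed strong Type II oscillators synchronize from random phases require degrees of order $\log n$. We show that degrees of order $(\log n)^{1/k}$ suffice on connected, nonbipartite, nearly regular and locally sparse undirected graphs. The integer $k$ can be arbitrarily large when the delay and the response to a single pulse are small. For every $k\ge3$, and an explicit family of response curves with small delay, both the exponent and the leading constant are optimal over nearly regular graphs of large girth. For these curves $k$ is the number of excitatory pulses needed to force a firing. On random $d$-regular graphs with $d=n^{o(1)}$ above this threshold, the same curves fail to synchronize with probability $n(B-\tau)^{(1+o(1))d^k}$, where $\tau$ is the delay and $B$ is the phase at which inhibition gives way to excitation.
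\end{abstract}

\maketitle

Pulse coupled oscillators (PCOs) are a standard model of synchrony in pacemaker cells and fireflies \cite{MS}, and a basis for clock synchronization in sensor networks \cite{Hong}. In these settings a network starts in disorder, its links are sparse, and its signals are delayed. Proofs of convergence on sparse graphs usually add something to the model, such as random pulse emission \cite{Klinglmayr} or auxiliary states on a tree \cite{Lyu}, or they assume that the phases already lie within half a cycle \cite{PC}. More is known for Kuramoto oscillators, where random regular graphs are globally synchronizing at large constant degree \cite{Abdalla} and not at degree three \cite{Carvallo}. Those proofs use a gradient structure that is not available for delayed pulses.

Nishimura and Friedman introduced the strong Type II (STII) phase response curves, which inhibit early in the cycle and excite late in it. They proved that these curves synchronize delayed networks once the phases lie in a critical range \cite{NF1}. They then showed that, given enough excitation, random phases enter this range within one period, except with probability at most $ne^{-cd}$ when all $n$ nodes have indegree at least $d$ \cite{NF2}. A bound of the same form holds when frequencies adapt \cite{N3}. To our knowledge, the resulting condition $d\ge C\log n$ is the best available for these oscillators.

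The logarithm appears because every oscillator is required to be caught by the opening burst of pulses. At smaller degrees many are missed, and they go on to disturb the rest. In this paper we follow them through the later periods on undirected, locally sparse graphs. If a single pulse has a small effect, each period shrinks the uncaught set by a factor of about $d$ and widens the range of the other phases by a fixed amount. When the critical range has room for $k$ periods, the failure probability is at most $ne^{-cd^k}$. For an explicit family of curves we then show that this estimate is exact, including the constant $c$. A ramp of about $d^k$ initial phases twists the network through a full cycle, and the twist is permanent.

These results change the role of the classification in \cite{NF2}, which sorts excitation by the number of pulses needed to force a firing. There, a larger number gives a weaker guarantee. For our explicit curves this number is the exponent $k$, so weaker excitation lowers the order of the degree that is needed. Excitation lets a volley capture an oscillator, but it also lets one stray oscillator pull its neighbors forward. All the results are asymptotic in the degree. The response curve is fixed throughout and is not normalized by degree.

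The model is that of \cite{NF2} on a finite simple undirected graph $G$. Each vertex $x$ has a phase $\phi_x\in[0,1)$ that grows at unit rate. When the phase reaches $1$, the vertex fires and returns to $0$, and a pulse reaches each neighbor a time $\tau>0$ later. A pulse changes a phase $\phi$ to $\phi+f(\phi)$, which causes a firing if the result is $1$. When events coincide, a spontaneous firing is processed first and pulses are then processed one at a time. At time $0$ the phases are independent and uniform, and no pulses are in transit.

Our object is the probability $P_f(G)$ that the system reaches exact synchrony in finite time. We consider STII curves that satisfy
\begin{equation}\label{prc}
\begin{aligned}
\min(\phi,b_0)&\le -f(\phi)\le\min(\phi,b) &&\text{for }\phi<B,\\
\min(1-\phi,a_0)&\le f(\phi)\le\min(1-\phi,a) &&\text{for }\phi\ge B,
\end{aligned}
\end{equation}
with $\frac12\le B<1$, $0<a_0\le a$ and $\tau<b_0\le b$. We use the following case of the local theorem of \cite{NF1}. Suppose $G$ is connected and nonbipartite, and at some time no pulses are in transit and all phases lie in an interval shorter than $\min(B-\tau,1-B+\tau)$. Then the system synchronizes in finite time.

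Put $\lambda=-\ln(B-\tau)$. Given $d$ and $k$, call $G$ \emph{$\eta$-sparse} if every set $S$ of at most $d^{k+1}$ vertices spans at most $(1+\eta)|S|$ edges.

\begin{theorem}\label{t1}
Let $f$ satisfy \eqref{prc}, and let $k\ge2$ be an integer with
\begin{equation}\label{room}
(k-1)(a+2\tau)+3\tau+2b\le1-B .
\end{equation}
For every $\epsilon>0$ there are $\eta>0$ and $d_0$ with the following property. If $d\ge d_0$, and $G$ is a connected, nonbipartite, $\eta$-sparse graph on at most $n$ vertices with all degrees in $[d,2d]$, then
$$1-P_f(G)\le n\,e^{-(1-\epsilon)\lambda d^k}.$$
\end{theorem}

For example, a delay of $5\%$ of the period, with $B=0.55$, $a=0.05$ and $b=0.06$, allows $k=2$. A delay of $1\%$, with $B=0.51$, $a=0.08$ and $b=0.02$, allows $k=5$.

For the converse, call $f$ a \emph{flat curve of index $k\ge3$} if $B\ge\frac12$,
$$f(\phi)=-\min(\phi,b)\ \text{ for }\phi<B,\qquad f(\phi)=\min(1-\phi,a)\ \text{ for }\phi\ge B,$$
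and
\begin{equation}\label{flat}
\gamma:=\min\{1-B-(k-1)a,\ ka-B\}>0,\qquad 2\tau\le b\le\frac{\gamma}{10k^2}.
\end{equation}
Such a curve satisfies \eqref{prc} and \eqref{room}, and has $2\gamma\le a\le\frac14$. Exactly $k$ simultaneous pulses are needed to fire it from phase $B$. Flat curves exist for every $k\ge3$ and all small $\tau$: take $a=1/(2k-1)$, $b=2\tau$ and $B=\frac12+\tau$, which is the value of $B$ that maximizes the critical range.

\begin{theorem}\label{t2}
Let $f$ be a flat curve of index $k\ge3$, and fix $\epsilon>0$. Let $G$ be a uniformly random $d$-regular graph on $n$ vertices, where $\lambda d^k\ge(1+\epsilon)\ln n$ and $d=n^{o(1)}$. With probability tending to one over the choice of $G$,
$$1-P_f(G)=n\,e^{-(\lambda+o(1))d^k}.$$
\end{theorem}

Let $\mathcal G(n,d)$ be the class of connected nonbipartite graphs with at most $n$ vertices, all degrees in $[d,2d]$, and girth at least $(\ln d)^2$. In analogy with \cite{NF2}, let $\delta_n(p)$ be the least integer such that $P_f(G)\ge p$ for all $d\ge\delta_n(p)$ and all $G\in\mathcal G(n,d)$.

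\begin{theorem}\label{t3}
For a flat curve of index $k\ge3$ and fixed $p\in(0,1)$,
$$\delta_n(p)=(1+o(1))\left(\frac{\ln n}{\lambda}\right)^{1/k}.$$
Moreover, for fixed $\epsilon\in(0,1)$, large $n$ and $d=\lfloor((1-\epsilon)\lambda^{-1}\ln n)^{1/k}\rfloor$, some $G\in\mathcal G(n,d)$ has $P_f(G)\le\exp(-n^{\epsilon/2})$.
\end{theorem}

We begin with Theorem \ref{t1}. Put $K=\lceil2/b_0+1/a_0\rceil+1$. Two facts about a single oscillator will be used repeatedly.

(F1) If its phase is $0$ at time $\sigma$, then for $\sigma<t<\sigma+B$ its phase is at most $t-\sigma$ and it does not fire. In particular, its firings are at least $B\ge\frac12$ apart.

(F2) If it receives $K$ pulses in a time interval of length at most $1$, then its phase is $0$ at some moment of that interval.

The first holds because $f\le0$ below $B$. For the second, suppose the phase is never $0$ in the interval. Then all inhibitory pulses precede all excitatory ones. Each of the former lowers the phase by at least $b_0$, so there are at most $2/b_0$ of them. Each of the latter raises it by at least $a_0$, so there are at most $1/a_0$ of them.

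Say that the system is \emph{$w$-coherent off $X$} at a given time if every vertex outside $X$ has phase at most $w$ and has no pulse of its own in transit. Call a vertex set $H$ \emph{closed} if it contains every nonbacktracking walk of length at most three whose ends lie in $H$. Write $H'$ for the set of vertices with fewer than $K$ neighbors outside $H$. A vertex outside a closed set has at most one neighbor in it, so $H'\subseteq H$ when all degrees exceed $K$. The first lemma says that a closed set loses its outer layer in one period, whatever happens inside it.

\begin{lemma}\label{erode}
Suppose all degrees exceed $K$, $H$ is closed, and $w+a+2b\le1-B$. If the system is $w$-coherent off $H$ at time $s$, then it is $(w+a+2\tau)$-coherent off $H'$ at time $s+1+3\tau$.
\end{lemma}

\begin{proof}
Take $s=0$ and put $t_0=1-w-a$. The first vertex outside $H$ to fire has heard only from its neighbor in $H$, if it has one. After an excitatory pulse it fires in less than $1-B\le B$ time, so by (F1) it has received at most one such pulse. Hence no vertex outside $H$ fires before $t_0$.

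Before $t_0$, each vertex outside $H$ therefore receives at most two pulses. It reaches time $t_0$ with phase at least $t_0-2b\ge B$, and from then until it fires it can only be excited. If it has no neighbor in $H$, it has not been inhibited, so it fires by time $1$. If it has a neighbor in $H$, then by closedness its other neighbors are outside $H$ and have no neighbor in $H$. They send it at least $K$ pulses during $[t_0+\tau,1+\tau]$, so by (F2) it fires by time $1+\tau$.

Thus every vertex outside $H$ fires during $[t_0,1+\tau]$. Every vertex outside $H'$ then receives $K$ pulses during $[t_0+\tau,1+2\tau]$, and has phase $0$ at some moment of this interval. Since $1+3\tau-(t_0+\tau)=w+a+2\tau<B$, the conclusion follows from (F1).
\end{proof}

The opening burst supplies the first coherent state, as in \cite{NF2}. Call a vertex \emph{early} if its initial phase is at least $1-\tau$, \emph{hot} if its initial phase is at least $B-\tau$, and \emph{primed} if it has at least $K$ early neighbors. Call it a \emph{seed} if fewer than $K$ of its neighbors are both hot and primed. Let $X_1$ be the set of seeds.

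No pulse arrives until after time $\tau$, and early vertices fire in $(0,\tau]$. By (F2), every hot primed vertex fires in $(0,2\tau]$. Every vertex outside $X_1$ therefore has phase $0$ at some time in $(\tau,3\tau]$, and the system is $3\tau$-coherent off $X_1$ at time $4\tau$. Let $\overline X$ be the smallest closed set containing $X$, and define $X_{j+1}=(\overline{X_j})'$. By \eqref{room}, Lemma \ref{erode} can be applied $k-1$ times. The system is then $w_k$-coherent off $X_k$ at time $s_k$, where
\begin{equation}\label{wk}
w_k=3\tau+(k-1)(a+2\tau)\le1-B-2b,\qquad s_k=k-1+(3k+1)\tau .
\end{equation}
If $X_k$ is empty, the local theorem gives synchrony. Theorem \ref{t1} thus follows from the next lemma. Its merging argument is borrowed from bootstrap percolation \cite{AL}.

\begin{lemma}\label{count}
Under the hypotheses of Theorem \ref{t1}, $\Pr(X_k\ne\emptyset)\le ne^{-(1-\epsilon)\lambda d^k}$.
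\end{lemma}

\begin{proof}
Take $\eta\le\frac14$ and $d$ large. We build the closure of a set $X$ from disjoint connected pieces, starting with the single points of $X$. If their union is not closed, some nonbacktracking walk of length two or three has its ends in the union and its interior outside. Join this interior and the one or two pieces containing the ends into a new piece. When the union is closed, join adjacent pieces two at a time. The final pieces are the components of $\overline X$.

Any piece with $m\le d^k$ points of $X$ has at most $6m$ vertices. Indeed, by induction along the construction it has at most $6m+2\le d^{k+1}$ vertices, so sparsity applies to it. If it has $j$ added vertices, it spans at least $3j/2$ edges. Then $3j/2\le5(m+j)/4$, which gives $j\le5m$.

Let $C$ be a component of $\overline X$ with $m\le d^k$ points of $X$ and more than one vertex. Within $C$, points of $X$ have degree at least $1$, other vertices have degree at least $2$, and points of $(\overline X)'$ have degree greater than $d-K$. Therefore
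$$(d-K-2)\,|C\cap(\overline X)'|-m\le\sum_{x\in C}(\deg_Cx-2)\le2\eta|C|\le12\eta m .$$
So $|C\cap(\overline X)'|\le m/D$, where $D=(d-K-2)/(1+12\eta)$. The same is trivially true when $C$ is a single vertex.

The sets $\overline{X_j}$ decrease with $j$. It follows that $X_k$ is empty unless some component of $\overline{X_1}$ contains at least $M=\lceil D^{k-1}\rceil$ seeds. In that case the first piece with at least $M$ seeds has fewer than $2M$ of them, and so has at most $12M$ vertices. Some set $Y$ of $M$ seeds then lies on a walk of length $24M$. There are at most $ne^{O(M\ln d)}$ possible sets $Y$.

It remains to bound the probability that a given $Y$ consists of seeds. For any set $W$ of $y\le d^k/2$ vertices, choose $d$ neighbors of each, and let $Z(W)$ be the set of chosen vertices. The choices give at least $y(d-2)$ distinct edges, because $W$ spans at most $2y$. Sparsity of $W\cup Z(W)$ then gives
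$$((1-\eta)d-3)y\le|Z(W)|\le dy .$$
Suppose each vertex independently lacks some property with a fixed probability $q$. For a constant $c$, a union bound shows that at most $cy$ vertices of $Z(W)$ have the property with probability at most
\begin{equation}\label{tail}
q^{(1-\eta)dy}\,e^{O(y\ln d)} .
\end{equation}
In particular, \eqref{tail} with $q=1-\tau$ bounds the probability that no vertex of $W$ is primed.

Fix an integer $A$ with $(1-\tau)^A\le B-\tau$. If $Y$ consists of seeds, then $Z(Y)$ has fewer than $KM$ hot primed vertices. So either $Z(Y)$ has at most $(K+A)M$ hot vertices, or one of its $e^{O(M\ln d)}$ subsets of size $AM$ has no primed vertex. By \eqref{tail}, each event has probability at most $(B-\tau)^{(1-\eta)dM}e^{O(M\ln d)}$. Summing over $Y$ gives
$$\Pr(X_k\ne\emptyset)\le n\exp\{-(1-\eta)\lambda dM+O(M\ln d)\}.$$
Taking $\eta$ small and then $d_0$ large completes the proof.
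\end{proof}

Theorem \ref{t1} applies to graphs of large girth. A graph of average degree at least $2+2\eta$ and girth $g$ has at least $(1+2\eta)^{g/2-2}$ vertices \cite{AHL}. For each fixed $\eta$ and large $d$, every graph in $\mathcal G(n,d)$ is therefore $\eta$-sparse. This proves the upper bound on $\delta_n(p)$ in Theorem \ref{t3}.

It also applies to random $d$-regular graphs with $d\to\infty$ and $d=n^{o(1)}$. A given set $F$ of $n^{o(1)}$ edges is present with probability at most $(2d/n)^{|F|}$, by the usual switching argument \cite{McKay}. (A graph containing $F$ and one more edge $xy$ has at least $nd/2$ switchings $xy,uv\to xu,yv$ that preserve $F$, and each graph results from at most $d^2$ of them.) The expected number of sets of size $s\le d^{k+1}$ that violate $\eta$-sparsity is thus at most
$$n^s(2s^2d/n)^{(1+\eta)s}\le n^{-\eta s/2}.$$
The same bound on edge sets shows that the expected number of cycles of any fixed length is $n^{o(1)}$. So with high probability $G$ is $\eta$-sparse, and for any fixed radius the balls around all but $o(n)$ vertices are trees. With high probability all nontrivial adjacency eigenvalues are $O(\sqrt d)$ in absolute value \cite{CGJ}, so $G$ is also connected, nonbipartite and without bridges. This proves the upper bound in Theorem \ref{t2}, and does so for every curve covered by Theorem \ref{t1}.

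We now turn to the ways in which synchrony can fail. From here on, $f$ is a flat curve of index $k$ and $d$ is large. We will produce a state in which neighbors fire within $\tau$ of one another, while the firing times wind once around a cycle of the graph. Winding is a familiar obstruction for Kuramoto rings \cite{WSG} and excitable media \cite{GLS}. The persistence of $\tau$-close firing appears for related curves in \cite{NF1,N3}. What we need to show is that $k$ layers of initial phases are enough to create a winding, and that it survives.

The \emph{due time} of $x$ at time $t$ is $t+1-\phi_x(t)$, the time at which it would fire if left alone. The form of $f$ gives a third fact.

(F3) Suppose $x$ has due time $N$, and every pulse it receives before its next firing time $T$ finds it at phase at least $B$. Then $T\le N$, and a pulse arriving at time $t$ ensures $T\le\max(t,N-a)$. If at most one pulse arrives up to and including time $T$, then $T\ge N-a$.

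Call a bounded function on the vertices \emph{Lipschitz} if it changes by at most $\tau$ along each edge. The next lemma also holds on infinite graphs of bounded degree. Its last assertion is the return map found in \cite{NF1}.

\begin{lemma}\label{smooth}
Suppose each vertex $x$ fires at a time $T_x\in[U_x,U_x+h]$, where $U$ is Lipschitz and $h+2\tau<1-B$. Then the next firing times satisfy $T'_x\le T_x+\frac32$ and $T'_x\in[U'_x,U'_x+h']$, where $U'$ is Lipschitz and $h'=\max(0,h+2\tau-a)$. If $h=0$, then
\begin{equation}\label{maxrule}
T'_x=1+\tau+\max_{y\sim x}T_y .
\end{equation}
\end{lemma}

\begin{proof}
The pulses of this round reach $x$ by time $u_x=U_x+h+2\tau$. By (F1), $x$ has not fired again by then, and no pulse of a later round has reached it. Its due time $N_x$ at $u_x$ satisfies $U_x+1\le N_x\le u_x+1$. Define the Lipschitz function
$$U'_x=\min_y\{N_y+\tau\,\mathrm{dist}(x,y)\}\ge U_x+1 .$$
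Either $T'_x=N_x$, or $x$ first hears a new pulse, and then $T'_x\ge T'_y+\tau$ for some neighbor $y$. Following such pulses backward gives $T'\ge U'$.

New pulses therefore reach $x$ no earlier than $U_x+1$, when its phase is at least $1-h-2\tau>B$. By (F3), $T'_x\le N_x\le T_x+\frac32$, and $T'_x\le\max(T'_y+\tau,N_x-a)$ for every neighbor $y$. Also $N_x-a\le U'_x+h'$. Take a shortest path to $x$ from a vertex $y$ that attains the minimum defining $U'_x$. It starts with $T'_y=N_y=U'_y$, and $U'$ increases by $\tau$ at each step. Induction along the path gives $T'_x\le U'_x+h'$.

If $h=0$, the pulses of the first round reach $x$ during $[T_x,T_x+2\tau]$, and each leaves it at phase $0$ because $b\ge2\tau$. So $N_x$ equals the right side of \eqref{maxrule}. For neighbors $x$ and $y$ we have $N_x\le1+2\tau+T_x\le N_y+\tau$. Hence $T'=U'=N$.
\end{proof}

To describe a winding, let $Q$ be a subgraph of $G$ without isolated vertices. Firings of two neighbors in $Q$ are \emph{partners} if they are at most $\tau$ apart. By (F1), a firing has at most one partner at each neighbor. Suppose $x$ fires at time $t$, and its previous firing has partners at all its neighbors in $Q$. Let $S_x$ be the time at which the last pulse from those partners reached $x$, and call $\alpha=S_x+1-t$ the \emph{advance} of the new firing. The new firing is \emph{locked} if $\alpha\le a$ and it too has partners at all neighbors in $Q$.

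We say that $Q$ is \emph{twisted} at its edge $zv$ if the following hold.
\begin{enumerate}
\item Every vertex of $Q$ fires during $[5k+1,5k+3]$.
\item Every firing in $Q$ during $[5k,5k+3]$ is locked and has $\alpha\le0$.
\item The firings of each vertex can be numbered consecutively so that, during $[5k,5k+3]$, partners have equal numbers, except across $zv$, where the number at $v$ is greater by one.
\end{enumerate}
If $G$ is twisted at $zv$, so is every such subgraph that contains $zv$.

The initial phases that create a twist are as follows. Put $\ell=\lceil7k/\tau\rceil$, $L=3\ell$ and $\xi=d^{-1/2}<\tau$. Let $G$ have degrees in $[d,2d]$, and let $zv$ be an edge such that the ball of radius $L$ around $z$ is a tree. In this tree, a vertex on the $v$ side has \emph{level} equal to its distance from $z$, and all other vertices have level $0$. The \emph{ramp} consists of $z$ and the vertices of levels $1,\dots,k+1$. We say that the ramp is \emph{set} if $z$ is early and
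\begin{equation}\label{ramp}
\begin{aligned}
\phi_x(0)&\in[(k+1-i)a,\ (k+1-i)a+\tau] &&\text{at levels }1\le i\le k,\\
\phi_x(0)&<B-\tau-\xi &&\text{at level }k+1 .
\end{aligned}
\end{equation}

Call a vertex \emph{well primed} if at least $K+1$ of its neighbors have initial phase at least $1-\xi$. A given vertex fails to be well primed with probability at most $e^{-\sqrt d/2}$. An initial state is \emph{good} if it has $X_k=\emptyset$ and every vertex within distance $L$ of $z$ is well primed.

\begin{lemma}\label{twist}
If the ramp is set, and the initial phases off the ramp agree with those of a good state, then $G$ is twisted at $zv$.
\end{lemma}

\begin{proof}
First extend the ball to an infinite tree rooted at $z$, giving each boundary vertex and each new vertex $d$ children of initial phase $1-\xi$. Every vertex of level $0$, or of level at least $k+1$, has at most one neighbor in the ramp. It therefore receives $K$ pulses during $(\tau,\tau+\xi]$, and has phase $0$ at some moment of that interval. At level $k+1$ this happens without a firing, because the phase is still below $B$.

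Define $e_0(j)=1$ and
$$e_i(j)=\min\{1,\ a\max(k+2-i,j)\}\quad(i\ge1),\qquad \theta_i(j)=\min\{j,\ j-e_i(j)+i\tau\}\quad(i\ge0).$$
Let $\beta_j=(j+1)kb$. By \eqref{flat}, $\beta_{2k}<\gamma/4$ and $\beta_j-\beta_{j-1}=\beta_0\ge(k+2)\tau$. We claim that the tree keeps the following schedule.

\emph{In round $j$, for $1\le j\le2k$, each vertex of level $i$ fires once, within $\beta_j$ of $\theta_i(j)$. It has no other firing before its last round. The only exception is the opening burst: a vertex off the ramp may or may not fire once in $(0,2\tau]$, and at level $0$ this takes the place of round $1$.}

Pulses take time $\tau$ to arrive. By induction over time steps of length $\tau$, it is enough to check that a vertex keeps its schedule when its neighbors keep theirs.

Consider round $j$ at a vertex $x$ of level $i\ge1$. Write $\theta_i=\theta_i(j)$ and $\nu=\theta_{i+1}(j-1)+1$. From $e_i(j)=\min\{1,e_{i+1}(j-1)+a\}$ we get
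\begin{equation}\label{order}
\theta_{i-1}\le\theta_i\le\nu\le\theta_i+a+\tau,\qquad \nu-\theta_{i-1}\le1-B-\gamma+2\tau .
\end{equation}
For $i\ge2$, the last inequality follows from $\theta_i-\theta_{i-1}\le a+\tau$ and $2a\le(k-1)a\le1-B-\gamma$. For $i=1$, it follows from $\theta_0=j-1$ and $e_2(j-1)\ge ka\ge B+\gamma$.

Let $N$ be the due time of $x$ once the pulses preceding round $j$ have arrived. We first check that
\begin{equation}\label{due}
|N-\nu|\le\beta_{j-1}+\tau .
\end{equation}
If $j=1$ and $i\le k$, there are no preceding pulses, and \eqref{ramp} gives $|N-\nu|\le(k+2)\tau$. If $j=1$ and $i>k$, the burst leaves $N\in[1+\tau,1+3\tau]$, while $\nu=1$. If $j\ge2$, the children of $x$ send it at least $K$ pulses of round $j-1$, in the interval $I$ of radius $\beta_{j-1}$ around $\nu-1+\tau$. The firing of $x$ in that round, and the pulse from its parent, come no later than the end of $I$. By (F1) and (F2), $N\in I+1$, which gives \eqref{due}. Moreover, $I$ ends at most $a+2\tau+2\beta_{j-1}<B$ after that firing, so $x$ has not fired again.

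Pulses of round $j$ reach $x$ no earlier than $\theta_{i-1}+\tau-\beta_j$. By \eqref{order} and \eqref{due}, this is later than $N-(1-B)$. So (F3) applies to the next firing time $T$ of $x$.

For the upper bound on $T$, if $\theta_i=j$ then $T\le N\le\theta_i+\beta_j$. Otherwise $\theta_i\ge\theta_{i-1}+\tau$, so the pulse from the parent arrives by time $\theta_i+\beta_j$. Since $N-a\le\theta_i+2\tau+\beta_{j-1}$, we again have $T\le\theta_i+\beta_j$.

For the lower bound, note that $N\ge\theta_i-\beta_j$ and that the children's pulses arrive after $\theta_i-\beta_j$. If $e_{i-1}(j)=e_i(j)$, then $\theta_{i-1}+\tau\ge\theta_i$, so the parent's pulse does not arrive before $\theta_i-\beta_j$ either. Otherwise $i\le k+1$ and $e_i(j)=e_{i+1}(j-1)+a$, which gives $\theta_i\le\nu-a+(k+1)\tau$. The parent's pulse alone cannot fire $x$ before
$$N-a\ge\theta_i-(k+2)\tau-\beta_{j-1}\ge\theta_i-\beta_j .$$
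In both cases $T\ge\theta_i-\beta_j$.

At level $0$ we have $\theta_0(j)=j-1$. Round $1$ is the burst, in which $z$ does fire. For $j\ge2$, the pulses of round $j-1$ from neighbors of level $0$ leave a due time within $\beta_{j-1}+\tau$ of $j-1$, by the argument for \eqref{due}. The vertex $z$ may afterward receive the pulse of round $j-1$ from $v$. Its phase is then at most $1-ka+2\tau+2\beta_{j-1}<B$, so its due time increases by at most $b$. Thus all due times at level $0$ are within $\beta_j$ of $j-1$. Pulses of round $j$ arrive after $j-1-\beta_j$, when the phase is at least $1-2\beta_j>B$, so (F3) places the firing within $\beta_j$ of $j-1$. This proves the schedule.

Since $2ka\ge1$, the function $\theta_i(2k)=\min\{2k,2k-1+i\tau\}$ is Lipschitz on the tree. Lemma \ref{smooth} applies with $h=2\beta_{2k}<a-2\tau$. Round $2k+1$ is therefore Lipschitz, and every later round is Lipschitz and given by \eqref{maxrule}. This covers all firings from time $5k$ on.

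Next run the good state on $G$. By \eqref{wk}, at time $s_k$ all phases are at most $w_k<1-B$ and no pulses are in transit. Each vertex next fires in $[s_k+1-w_k,s_k+1]\subset(k-\frac12,k+\frac12)$, and we call this round $k$. Apply Lemma \ref{smooth} repeatedly, starting with constant $U$ and $h=w_k<ka$. Each round lowers $h$ by $a-2\tau\ge a/2$ until it is zero. So round $3k$ is Lipschitz, and it ends by time $4k+\frac12$. Here too, all firings from time $5k$ on belong to Lipschitz rounds given by \eqref{maxrule}.

Finally, the history of a vertex up to time $7k$ depends only on the ball of radius $\ell$ around it. In the actual system, vertices within distance $2\ell$ of $z$ behave until then as in the tree. Vertices at distance greater than $\ell+k+1$ behave as in the good state. Every vertex lies in one of these two regions together with all its neighbors, which gives conditions 1 and 2.

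For condition 3, lower the tree's round numbers by one at level $0$. A vertex in both regions has level $0$ or level greater than $1/\tau$. Both numberings now assign $k$ to its only firing in $(k-\frac12,k+\frac12)$, so they agree. Partners have equal numbers on every edge except $zv$, where the number at $v$ is greater by one.
\end{proof}

A twist is permanent. For Theorem \ref{t3} we need this even when the twisted region is exposed, through one edge, to arbitrary behavior in the rest of the network.

\begin{lemma}\label{persist}
Let $Q$ be either $G$ itself, or an induced subgraph of girth $g>4/\tau$ that is joined to the rest of $G$ by a single edge. If $Q$ is twisted at an edge $zv$ lying on a cycle of $Q$, then the system never synchronizes.
\end{lemma}

\begin{proof}
If $Q\ne G$, let $r$ be the endpoint in $Q$ of the joining edge. Call the pulses that $r$ receives along this edge \emph{foreign}. They are at least $B$ apart. Below, neighbors means neighbors in $Q$.

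We show by induction on time that all firings in $Q$ after $5k$ are locked. Suppose $x$ fires at $t>5k+3$, and all firings in $[5k,t)$ are locked. Let $s_x\ge5k+1$ be its previous firing time, and let $s_y$ be the time of the partner at each neighbor $y$. Let $S_x$ and $S_y$ be the times at which the last partner pulses for these firings reach $x$ and $y$. Since $b\ge2\tau$, the vertices have phase $0$ at these times. Also $s_x+\tau\le S_y\le s_y+2\tau$, and likewise with $x$ and $y$ exchanged. Hence
\begin{equation}\label{SS}
|S_x-S_y|\le\tau .
\end{equation}

No neighbor $y$ fires in $(s_y,t-\tau)$, since that firing would have a partner at $x$ strictly between $s_x$ and $t$. So $x$ receives no pulse from $Q$ during $(S_x,t)$. If a neighbor fires at $t-\tau$, then by \eqref{SS} the advance $\alpha$ of $x$ is at most the advance of that firing. If none does, then $\alpha=0$ unless $x=r$. In the remaining case $r$ has received at most one excitatory foreign pulse. In all cases $\alpha\le a$.

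Now let $y$ be a neighbor that does not fire in $[t-\tau,t+\tau)$. We must show that it fires at $t+\tau$. It has no firing in $(s_y,t+\tau)$. By the argument just given, it receives no pulse from $Q$ during $(S_y,t+\tau)$. If $y\ne r$, the pulse from $x$ finds it at phase
$$t+\tau-S_y\ge1-\alpha\ge1-a,$$
and it fires. If $y=r$ and $\alpha\le0$, then $t+\tau\ge S_r+1$. At most three foreign pulses arrive during $[S_r,S_r+1]$, so the phase of $r$ has reached $1-3b\ge1-a$, and again it fires.

The remaining case, $y=r$ and $\alpha>0$, cannot occur. We have seen that a firing with positive advance, at a vertex other than $r$, comes exactly $\tau$ after a neighbor's firing with positive advance. No firing during $[5k,5k+3]$ has positive advance. So there is a chain $r=x_0,x_1,\dots,x_q=x$ of neighbors that fire at times $t-q\tau,\dots,t$. The closed walk $x_0,\dots,x_q,r$ does not backtrack, by (F1) and because $r$ did not fire at $t-\tau$. Hence $q+1\ge g$, and the walk uses $zv$ at most $1+q/g$ times.

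Partners of consecutive locked firings are consecutive, so condition 3 has continued to hold. Follow the numbers from the firing of $r$ at $t-q\tau$ along the chain to $x$, then back one firing to $s_x$, and then across to $s_r$. The number increases by at most $q/g$. Thus $r$ fires at most $1+q/g$ times during $[t-q\tau,t+\tau)$. On the other hand, apart from partner pulses, $r$ is inhibited only by foreign ones, so it never goes two time units without firing. Therefore
$$(q+1)\tau\le2(1+q/g)\le4(q+1)/g,$$
which contradicts $g>4/\tau$. This completes the induction.

Condition 3 now holds forever. If the system synchronized, partners would be simultaneous. Following partners around a cycle through $zv$ would then lead from a firing back to itself with its number changed by one, which is impossible.
\end{proof}

It remains to compute how often a twist occurs. If all degrees are $(1+o(1))d$, the ramp has $(1+o(1))d^k$ vertices at level $k+1$ and $O(d^{k-1})$ other vertices. By \eqref{ramp}, it is set with probability
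\begin{equation}\label{pi}
\pi=\tau^{O(d^{k-1})}(B-\tau-\xi)^{(1+o(1))d^k}=e^{-(\lambda+o(1))d^k}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{t2}]
Condition on the properties of $G$ established above. Greedily choose $m=n/d^{O(1)}$ edges $zv$ whose balls of radius $L$ are disjoint trees. Each of these edges lies on a cycle, because $G$ has no bridges. Their ramps are set independently, each with the same probability $\pi$, and $m\pi\to0$ because $\lambda d^k\ge(1+\epsilon)\ln n$.

For each chosen edge, a random state is good with probability at least $\frac12$, by Lemma \ref{count} and a union bound over the ball. So with probability at least $\frac12$ the phases off its ramp agree with some good state, and this event is independent of the phases on the ramp. If the ramp is also set, Lemmas \ref{twist} and \ref{persist} rule out synchrony. Bonferroni's inequality gives
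$$1-P_f(G)\ge\tfrac12m\pi-\tfrac12(m\pi)^2=n\,e^{-(\lambda+o(1))d^k}.$$
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t3}]
Let $d$ be as in the theorem, and put $g=\lceil(\ln d)^2\rceil$. There is a connected $d$-regular graph of girth at least $g$ with at most $d^g$ vertices \cite{ES}. Note that $d^g$ is both $n^{o(1)}$ and $e^{o(\sqrt d)}$. Attach $d$ copies of this graph to every vertex of an odd cycle, each copy by a single edge. Make the cycle as long as possible subject to a total of at most $n$ vertices. It then has length $n^{1-o(1)}$, and the resulting graph $G$ lies in $\mathcal G(n,d)$, with degrees between $d$ and $d+2$.

In each copy $Q$ choose an edge $zv$ on a cycle. Let $E_Q$ be the event that its ramp is set, and that the phases off the ramp agree with a state in which every vertex within distance $L+1$ of $Q$ is well primed. By \eqref{pi} and a union bound,
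$$\Pr(E_Q)\ge\tfrac12e^{-(\lambda+o(1))d^k}=n^{-1+\epsilon-o(1)}.$$

Suppose $E_Q$ occurs. In the state it provides, change every phase at distance greater than $L$ from $Q$ to $1-\xi$. Every vertex is now well primed, so there are no seeds and the state is good. Put the actual ramp phases into this state. By Lemma \ref{twist}, $Q$ is twisted in the resulting system. That system agrees initially with the actual one within distance $L\ge\ell$ of $Q$, so $Q$ is twisted in the actual system as well. By Lemma \ref{persist}, $G$ never synchronizes.

The event $E_Q$ depends only on phases within distance $L+2$ of $Q$. Copies spaced along the odd cycle therefore give $n^{1-o(1)}$ independent events, and $P_f(G)\le\exp(-n^{\epsilon-o(1)})$. Since $\epsilon$ is arbitrary, the asymptotic formula for $\delta_n(p)$ follows.
\end{proof}

Two limits of these arguments should be noted. Sharpness is proved only for flat curves with $k\ge3$, and other curves covered by Theorem \ref{t1} may do better than it guarantees. Also, below the threshold we prove failure with high probability only on the graphs constructed above. A random regular graph in that range contains many set ramps, but we have not excluded the possibility that other defects eventually undo their twists.

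To summarize, weak Type II oscillators with delays synchronize from random phases on connected, nonbipartite, nearly regular and locally sparse graphs whose degree is a fractional power of $\log n$. For flat curves, the erosion of uncaught oscillators and the creation of a twist have the same exponential cost, $\lambda d^k$. This determines the failure exponent on random regular graphs above the threshold, and the degree needed for a guarantee over nearly regular graphs of large girth. In both, the power $k$ is the number of excitatory pulses needed to force a firing.

\end{document}
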